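# On the Linear Flows that Keep the Roots of a Polynomial in a Region

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\Omega$ be a nonempty closed proper subset of the Riemann sphere without isolated points. No smoothness or convexity is assumed. We determine all linear operators $L$ on the complex polynomials of degree at most $n$ for which the flow $e^{tL}$, $t\ge 0$, keeps the roots in $\Omega$. They are differential operators of order at most two, characterized by two inequalities on the boundary of $\Omega$. One of these involves the curvature of the largest disk touching $\Omega$ from outside. This solves the *Pólya–Schur problem for one-parameter semigroups* on every such set.

We then solve the same problem in several variables, with a degree bound and one such set for each variable. The case of disks and half-planes is due to Wei, and we show that it is exceptional: two variables can be coupled only if both of their sets are Möbius images of a disk. Finally, we consider operators that act on all polynomials in one variable without raising the degree. A flow of order two then exists precisely when $\Omega$ is a convex set bounded by a possibly degenerate *conic*, or a line with a bounded interval removed.

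## 1 Introduction

This paper asks which linear evolution equations on a space of polynomials preserve stability. By a *region* we mean a nonempty closed proper subset $\Omega$ of the Riemann sphere that has no isolated points. Fix regions $\Omega_1,\dots,\Omega_m$ and positive integers $n=(n_1,\dots,n_m)$, and let $\mathcal P_n$ be the space of complex polynomials of degree at most $n_i$ in $z_i$. Call $f\in\mathcal P_n$ *stable* if

$$f(z)\neq 0\quad\text{whenever } z_i\notin\Omega_i \text{ for all } i, \tag{1}$$

where setting $z_i=\infty$ means taking the coefficient of $z_i^{n_i}$. For $m=1$ this says that all roots lie in $\Omega$, a drop in degree being counted as a root at infinity. A linear map on $\mathcal P_n$ is a *preserver* if it takes stable polynomials to stable polynomials. A linear map $L$ is a *generator* if

$$e^{tL}\ \text{ is a preserver for every } t\ge 0. \tag{2}$$

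A region is *circular* if it is a Möbius image of the closed unit disk. The left half-plane and the unit disk govern the stability of differential and difference equations. Noncircular regions, such as sectors and ellipses, arise when damping is prescribed as well.

The description of the preservers for a given region is known as the Pólya–Schur problem. Borcea and Brändén solved it for circular regions and for circles [3,4]. There are also classification theorems for strips [5] and, when the degree is unrestricted, for regions with bounded complement [11]. The classical generator is the heat operator, which de Bruijn studied on strips [7]. Liggett and Vandenberg-Rodes [13] treated birth-death operators on a half-line, and Purbhoo [14] studied multiaffine generators. Recently Wei [16] classified all generators for half-planes, and hence for circular regions, showing in particular that they have order at most two.

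Generators are more accessible than individual preservers because they are tangent to the set of stable polynomials. Burke and Overton [9] showed how restrictive tangency is at a multiple root on the boundary. The mechanism can be seen in the identity

$$e^{t\partial^k}z^k=z^k+k!\,t .$$

For $k\ge3$ the roots leave every half-plane bordering on the origin. For $k=2$ they stay in it only if they split along its boundary.

We show that conditions of this kind, suitably corrected for curvature, are necessary and sufficient on every region. Theorem 1 treats one variable, Theorem 2 several variables, and Theorem 3 one variable in all degrees at once. The variational geometry of stable polynomials has been worked out for half-planes [9,10,12] and under convexity hypotheses [8]. We do not compute the tangent cone for a general region. Instead, we show that the necessary conditions force the region to contain certain curves, and that these curves supply all the tangent vectors needed. Coefficients are complex throughout, and we do not attempt to classify individual preservers.

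## 2 Roots on the Boundary

Applying a linear operator $L$ on $\mathcal P_n$ to the monomials in turn shows that it has a unique expansion $L=\sum_{\alpha\le n}c_\alpha(z)\partial^\alpha$, and that the $c_\alpha$ are polynomials. The *order* of $L$ is the largest $|\alpha|$ with $c_\alpha\ne0$. When the order is at most two we write

$$L=\sum_{i,j}a_{ij}\,\partial_i\partial_j+\sum_i b_i\,\partial_i+c,\qquad a_{ij}=a_{ji}, \tag{3}$$

where $a_{ii}=0$ if $n_i=1$.

For a finite point $x$ of a region $\Omega$ and a complex number $\nu$ of modulus one, define

$$K(x,\nu)=\sup_{w\in\Omega\setminus\{x\}}2\,\mathrm{Re}\,\frac{\nu}{w-x}. \tag{4}$$

We call $(x,\nu)$ a *normal* of $\Omega$ if $K=K(x,\nu)$ is finite. In that case

$$\mathrm{Re}\,\bar\nu(w-x)\le\tfrac12K\,|w-x|^2\quad\text{for all finite } w\in\Omega. \tag{5}$$

Thus $(x,\nu)$ is a normal exactly when the complement of $\Omega$ contains an open disk touching $x$ whose center lies in the direction $\nu$. The number $K$ is the signed curvature of the largest such disk on the sphere. The same quantity is used in the theory of curvature flows [1]. It is $0$ for a half-plane and $-1$ for the unit disk.

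A nearest point of $\Omega$ to an exterior point carries a normal. The points carrying normals are therefore dense in the boundary of $\Omega$. That boundary is infinite, since a finite set cannot separate the sphere. Hence *infinitely many points carry normals*.

We say that $L$ is *admissible* if it has the form (3) and, for every choice of normals $(x_j,\nu_j)$ of $\Omega_j$, $j=1,\dots,m$, with curvatures $K_j$,

$$\bar\nu_i\bar\nu_j\,a_{ij}(x)\ge0\quad\text{for all } i,j, \tag{6}$$

$$\mathrm{Re}\,\bar\nu_i b_i(x)\ \ge\ \sum_j (n_j-\delta_{ij})\,|a_{ij}(x)|\,K_j\quad\text{for all } i. \tag{7}$$

Condition (6) includes the requirement that its left-hand side be real. At $x_j=\infty$, the normals and the conditions are read in the coordinate $1/z_j$.

These conditions do not depend on the choice of Möbius coordinates. To see this, consider the polynomials

$$f=(z_i-x_i)\prod_j(z_j-w_j)^{n_j-\delta_{ij}},\qquad w_j\in\Omega_j\setminus\{x_j\},$$

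where a factor with $w_j=\infty$ is omitted. They satisfy

$$\frac{Lf(x)}{\partial_if(x)}=b_i(x)+2\sum_j\frac{(n_j-\delta_{ij})\,a_{ij}(x)}{x_j-w_j}.$$

Given (6), we have $\bar\nu_ia_{ij}(x)=|a_{ij}(x)|\nu_j$, so (7) is equivalent to

$$\mathrm{Re}\,\bar\nu_i\frac{Lf(x)}{\partial_if(x)}\ge0\quad\text{for all } i \text{ and all such } f. \tag{8}$$

Now let Möbius maps $g_i$, with denominators $h_i$, act on $\mathcal P_n$ by

$$f\mapsto f(g_1(z_1),\dots,g_m(z_m))\prod_i h_i(z_i)^{n_i}.$$

This replaces $\Omega_i$ by $g_i^{-1}(\Omega_i)$ and $\nu_i$ by a positive multiple of $\nu_i/g_i'$. The conjugated operator again has the form (3). The coefficient $a_{ij}$ is divided by $g_i'g_j'$, and the quotient in (8) is divided by $g_i'$ because $f(x)=0$. Thus (6) and (8) are unaffected. **We may therefore assume, whenever convenient, that the regions are compact subsets of $\mathbb C$.**

Necessity rests on the following lemma. For analytic families of polynomials it is the part of [9, Lemma 1] that concerns the last coefficient. Analytic dependence is known to be unnecessary [10], and we include a short proof.

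**Lemma 1** *Let $g_k,g,h$ be holomorphic on a disk about $0$, with $(g_k-g)/\epsilon_k\to h$ uniformly for some sequence $\epsilon_k\downarrow0$. Suppose that no $g_k$ has a zero with positive real part, and that $g(s)=s^du(s)$ with $u(0)\neq0$. Put $\eta=h(0)/u(0)$. Then*

$$\mathrm{Re}\,\eta\ge0\ \text{ if } d=1,\qquad \eta\ge0\ \text{ if } d=2,\qquad \eta=0\ \text{ if } d\ge3 .$$

**Proof** Write $\epsilon=\epsilon_k$, and let $s_j=\sigma_j+\mathrm i\tau_j$, $j=1,\dots,d$, be the zeros of $g_k$ that tend to $0$. Since $g_k/\prod_j(s-s_j)\to u$ near $0$,

$$\prod_j(-s_j)=\epsilon\,\eta+o(\epsilon).$$

This settles the case $d=1$. Integrating $s^lg_k'/g_k$ over a fixed small circle shows that the power sums $p_l=\sum_js_j^l$ are $O(\epsilon)$ for $l=1,2$. All $\sigma_j$ are nonpositive, so $\sigma_j=O(\epsilon)$. It follows that $\sum\tau_j^2=\sum\sigma_j^2-\mathrm{Re}\,p_2=O(\epsilon)$. For $d\ge3$ the product is therefore $O(\epsilon^{3/2})$. For $d=2$ it equals

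$$\tfrac12(p_1^2-p_2)=\tfrac12(\tau_1^2+\tau_2^2)+O(\epsilon^{3/2}).\qquad\square$$

**Lemma 2** *Suppose that $(T_k-I)/\epsilon_k\to L$, where the $T_k$ are preservers and $\epsilon_k\downarrow0$. Then $L$ is admissible. In particular, every generator is admissible.*

**Proof** Take the regions to be compact, choose normals $(x_i,\nu_i)$, and set

$$z_i(s)=x_i+\frac{\nu_is}{1+K_is/2}.$$

Then $2\,\mathrm{Re}\,\big(\nu_i/(z_i(s)-x_i)\big)=K_i+2\,\mathrm{Re}(1/s)$. By (4), $z_i(s)\notin\Omega_i$ for small $s$ with $\mathrm{Re}\,s>0$.

For $0\ne\alpha\le n$ and $w_i\in\Omega_i\setminus\{x_i\}$, the polynomial

$$f=\prod_i(z_i-x_i)^{\alpha_i}(z_i-w_i)^{n_i-\alpha_i}$$

is stable. Hence Lemma 1 applies to $g_k(s)=(T_kf)(z(s))$, with

$$d=|\alpha|,\qquad \eta=\alpha!\;\bar\nu^{\alpha}\,\frac{Lf(x)}{\partial^\alpha f(x)}.$$

We have $\partial^\beta f(x)=0$ unless $\beta\ge\alpha$. So if $c_\beta=0$ for all $|\beta|>|\alpha|$, then $\eta=\alpha!\,\bar\nu^\alpha c_\alpha(x)$. For $|\alpha|\ge3$ this makes $c_\alpha$ vanish on a product of infinite sets, and thus identically. By downward induction, $L$ has order at most two. The case $|\alpha|=2$ now gives (6), and the case $|\alpha|=1$ gives (8). $\square$

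## 3 Polynomials in One Variable

Let $m=1$ and $L=a\partial^2+b\partial+c$. Admissibility means that, at every normal,

$$\bar\nu^2a(x)\ge0,\qquad \mathrm{Re}\,\bar\nu\, b(x)\ge(n-1)\,|a(x)|\,K(x,\nu). \tag{9}$$

For a disk, the term containing $K$ is the counterpart of the additional term that Burke and Overton found for the spectral radius [9, Lemma 5].

For sufficiency we use the invariance theorem of Bony and Brezis [2,6], in the following form. Let $Z\subset\mathbb R^N$ be closed. A real linear functional $\Lambda$ is a *proximal normal* at $p\in Z$ if $\Lambda(\tilde p-p)\le C\|\tilde p-p\|^2$ for some $C$ and all $\tilde p\in Z$. Let $F$ be a locally Lipschitz vector field on an open set, and suppose that $\Lambda(F(p))\le0$ for every proximal normal at every point $p$ of $Z$ in that set. Then an integral curve of $F$ that starts in $Z$ stays in $Z$.

The first inequality in (9) already imposes a great deal of structure on $\Omega$.

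**Lemma 3** *Let $a$ be a polynomial with $\bar\nu^2a(x)\ge0$ at every finite normal of a region $\Omega$. Let $x\in\Omega$ be finite, and let $\gamma$ solve*

$$\gamma''=-\tfrac12a'(\gamma),\qquad\gamma(0)=x,\qquad\gamma'(0)^2=-a(x). \tag{10}$$

*Then $\gamma(s)\in\Omega$ throughout the maximal real interval $I$ on which $\gamma$ exists.*

**Proof** The case $a=0$ is trivial, so let $a\ne0$. Equation (10) implies $\gamma'^2=-a(\gamma)$.

Suppose first that $a(x)\neq0$, and let $J\subset I$ be the maximal interval about $0$ on which $a(\gamma)\neq0$. On $J$, the curve $\gamma$ is locally an integral curve of a branch of $\mathrm i\sqrt a$. By hypothesis $\mathrm{Re}(\bar\nu\,\mathrm i\sqrt a)=0$ at every normal. The invariance theorem, applied in both time directions, gives $\gamma(J)\subset\Omega$.

If an endpoint of $J$ lies in $I$, then $\gamma'$ vanishes there. By uniqueness, $\gamma$ is symmetric about that endpoint and retraces its path. Thus $\gamma(I)$ lies in the closure of $\gamma(J)$, and so in $\Omega$.

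If $a(x)=0$, then $x$ is a limit of points of $\Omega$ at which $a\ne0$, because $x$ is not isolated. The result follows by continuous dependence on the initial data. $\square$

**Lemma 4** *If $m=1$, every admissible operator is a generator.*

**Proof** Take $\Omega$ to be compact, and let $Z$ be the compact set of monic polynomials of degree $n$ with all roots in $\Omega$. On the affine space of monic polynomials define

$$F(p)=Lp-\ell(p)\,p,$$

where $\ell(p)$ is the coefficient of $z^n$ in $Lp$. Up to nonzero scalar factors, the integral curves of $F$ are the curves $e^{tL}p$, and those that stay in $Z$ exist for all $t\ge0$. It therefore suffices to prove $\Lambda(F(p))\le0$ for each proximal normal $\Lambda$ at each $p\in Z$.

The rational function $F(p)/p$ vanishes at infinity, so it is the sum of its principal parts. For each distinct root $x$ write $p=(z-x)^kq$ with $q(x)\ne0$, where $k$ and $q$ depend on $x$. Computing the principal parts of $ap''/p+bp'/p$ gives

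$$F(p)=\sum_x\Big(k(k-1)\,S_x+k\,v_x\,\frac p{z-x}\Big), \tag{11}$$

where

$$S_x=a(x)\frac{p}{(z-x)^2}+\frac{a'(x)}2\,\frac p{z-x},\qquad v_x=b(x)+\frac{k-1}2\,a'(x)+2a(x)\frac{q'(x)}{q(x)}.$$

The term $S_x$ occurs only if $k\ge2$. We show that $\Lambda$ is nonpositive on each term of (11).

Let $\gamma$ be the curve (10) through $x$. If $k\ge2$, replace two of the roots at $x$ by $\gamma(s)$ and $\gamma(-s)$. By Lemma 3 the resulting polynomial belongs to $Z$, and by (10) it equals

$$p\,\frac{(z-\gamma(s))(z-\gamma(-s))}{(z-x)^2}=p+s^2S_x+O(s^4).$$

Hence $\Lambda(S_x)\le0$.

Next define $\mu\in\mathbb C$ by $\Lambda\big(\zeta p/(z-x)\big)=-\mathrm{Re}\,\bar\mu\zeta$ for all $\zeta\in\mathbb C$. Replacing one root at $x$ by $w\in\Omega$ changes $p$ by $-(w-x)p/(z-x)$. Consequently $\mathrm{Re}\,\bar\mu(w-x)\le C'|w-x|^2$ on $\Omega$ for some $C'$. If $\mu=0$ there is nothing more to prove. Otherwise $(x,\nu)$ is a normal, where $\nu=\mu/|\mu|$, and we must show that $\mathrm{Re}\,\bar\nu v_x\ge0$.

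Put $\omega=|a(x)|K(x,\nu)$. Add the inequalities (5) for $w=\gamma(s)$ and $w=\gamma(-s)$, divide by $s^2$, and let $s\to0$. This gives

$$\tfrac12\,\mathrm{Re}\,\bar\nu a'(x)\ge-\omega .$$

Since $\bar\nu a(x)=|a(x)|\nu$ and the $n-k$ roots of $q$ lie in $\Omega$, the definition (4) gives

$$\mathrm{Re}\,\Big(2\bar\nu a(x)\frac{q'(x)}{q(x)}\Big)\ge-(n-k)\,\omega .$$

Combining these two bounds with (9), we obtain

$$\mathrm{Re}\,\bar\nu v_x\ge\big((n-1)-(k-1)-(n-k)\big)\,\omega=0.\qquad\square$$

The generators can now be listed. The normal form below is familiar from the theory of quasi-exactly solvable operators [15].

**Theorem 1** *Let $m=1$ and let $\Omega$ be any region. The generators on $\mathcal P_n$ are exactly the operators*

$$L=a\,\partial^2+\Big(\beta-\frac{n-1}2a'\Big)\partial+\frac{n(n-1)}{12}a''-\frac n2\beta'+c_0, \tag{12}$$

*where $c_0\in\mathbb C$, $\deg\beta\le2$, $\deg a\le4$ (with $a=0$ if $n=1$), and at every normal*

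$$\bar\nu^2a(x)\ge0,\qquad \mathrm{Re}\,\bar\nu\beta(x)\ge(n-1)\Big(|a(x)|\,K(x,\nu)+\tfrac12\mathrm{Re}\,\bar\nu a'(x)\Big). \tag{13}$$

*If $a\neq0$, then $\Omega\cap\mathbb C$ is a union of the curves (10).*

**Proof** In view of Lemmas 2, 3 and 4, we need only show that (12) describes all operators of order at most two on $\mathcal P_n$. The operators (12) map $\mathcal P_n$ into itself, as one checks by applying the cases $a=z^4$, $a=z^3$ and $\beta=z^2$ to $z^{n-1}$ and $z^n$.

Conversely, let $L$ have order at most two. For $n\ge2$, the identity

$$2a\,z^{n-2}=Lz^n-2z\,Lz^{n-1}+z^2Lz^{n-2}$$

shows that $\deg a\le4$. Subtracting the terms of (12) that contain $a$ leaves an operator $L'=\beta\partial+\tilde c$. Then $\beta z^{n-1}=L'z^n-zL'z^{n-1}$ shows that $\deg\beta\le2$. After the terms containing $\beta$ are subtracted, what remains is a multiplication operator on $\mathcal P_n$, which must be constant. $\square$

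When $a=0$, each root follows the Möbius flow $\dot z=-\beta(z)$ independently of the others. When $a\neq0$, the region is swept out by solutions of $\gamma'^2=-a(\gamma)$, which are elliptic functions or their degenerations. Since $n$ enters (13) only as a scale factor, the existence of a generator of order two does not depend on $n\ge2$.

The following example shows why the global quantity $K$ is needed. Let $\Omega$ be the filled ellipse with foci $\pm1$ and semi-axes $A>B>0$, let $n\ge2$, and let

$$L=(z^2-1)\partial^2+\lambda z\partial,\qquad\lambda\in\mathbb R.$$

At $x=A\cos\phi+\mathrm iB\sin\phi$ we have $N\nu=B\cos\phi+\mathrm iA\sin\phi$, where $N>0$ ranges over $[B,A]$. Also $a(x)=N^2\nu^2$ and $\mathrm{Re}\,\bar\nu x=AB/N$. The smallest disk that contains $\Omega$ and has $x$ on its boundary is centered on the imaginary axis and has radius $AN/B$. Thus $K=-B/(AN)$, and by (9), $L$ is a generator if and only if

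$$\lambda\ge-(n-1)B^2/A^2 .$$

Using the ordinary signed curvature $-AB/N^3$ in place of $K$ would give the incorrect threshold $-(n-1)$.

**Remark.** Consider the sector $|\arg z|\le\theta$, with $0<\theta<\pi/2$ and $\theta\ne\pi/4$. The first condition in (13) requires $a(z)/z^2\le0$ on both rays, and comparing coefficients gives $a=-rz^2$ with $r\ge0$. The right-hand side of the second condition then vanishes. So for $n\ge2$ the generators are exactly the sums of $-r(z\partial)^2$ and a generator of order at most one.

## 4 Polynomials in Several Variables

In several variables there are also the coupling coefficients $a_{ij}$, $i\ne j$. We first isolate the terms that contain them.

**Lemma 5** *An operator of the form (3) on $\mathcal P_n$ can be written as $c_0+\sum_iL_i+\sum_{i<j}L_{ij}$, where $c_0$ is constant, $L_i$ acts on $z_i$ alone, and $L_{ij}$ acts on $z_i,z_j$ alone. For $i<j$, the coefficient $a_{ij}$ depends only on $z_i,z_j$ and has degree at most two in each. If $a_{ij}=0$, then $L_{ij}=0$.*

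**Proof** For each $i$, choose a basis of the operators on $\mathcal P_{n_i}$ that is adapted to the filtration by order and whose only member of order zero is $I$. Members of equal order then have linearly independent leading coefficients.

Tensor products of these operators form a basis of the operators on $\mathcal P_n$. Among the products that occur in $L$, choose a vector of orders $\alpha$ with $|\alpha|$ maximal. The coefficient of $\partial^\alpha$ in $L$ is a nontrivial combination of linearly independent products of leading coefficients, so it is nonzero. Hence $|\alpha|\le2$.

Let $L_{ij}$ collect the products of order one in both $z_i$ and $z_j$, and let $L_i$ collect those of positive order in $z_i$ alone. The same independence shows that $a_{ij}=0$ only if $L_{ij}=0$. The degree bound follows from (12) with $a=0$. $\square$

**Lemma 6** *If $L$ is admissible and $a_{ij}\ne0$ for some $i\neq j$, then $\Omega_i$ and $\Omega_j$ are circular.*

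**Proof** Take the regions to be compact. Since infinitely many points of $\Omega_j$ carry normals, there is a normal $(x_j,\nu_j)$ for which

$$X(z)=\bar\nu_j\,a_{ij}(z,x_j)$$

is not identically zero. By Lemma 5, $X$ has degree at most two, so it generates a group of Möbius maps $g_\tau$, $\tau\in\mathbb C$. By (6), $\bar\nu X(x)\ge0$ at every normal of $\Omega_i$. The invariance theorem, applied to the field $\tau X$, now gives

$$g_\tau(\Omega_i)\subset\Omega_i\quad\text{whenever }\mathrm{Re}\,\tau\le0 .$$

In a suitable Möbius coordinate, either $g_\tau(\zeta)=\zeta+\tau$, or $g_\tau(\zeta)=e^{\lambda\tau}\zeta$ with $\lambda\neq0$. Choose $\zeta_0\in\Omega_i$ that is not a fixed point. Its orbit is the sphere with the fixed points removed. The set

$$E=\{\tau: g_\tau(\zeta_0)\in\Omega_i\}$$

is nonempty, closed, and invariant under addition of the closed left half-plane. It is not all of $\mathbb C$, since $\Omega_i$ is closed and proper. Therefore $E=\{\mathrm{Re}\,\tau\le r\}$ for some real $r$.

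In the first case, $\Omega_i$ is a closed half-plane. In the second case, $E$ has period $2\pi\mathrm i/\lambda$, so $\lambda$ is real. Then $\Omega_i\setminus\{0,\infty\}$ has the form $\{0<|\zeta|\le R\}$ or $\{R\le|\zeta|<\infty\}$. Since $\Omega_i$ has no isolated points, it is the closure of this set, and so it is circular. The same argument applies to $\Omega_j$. $\square$

It remains to treat circular regions. The next lemma is a form of Wei's sufficiency result [16]. We include a proof by a minimum principle.

**Lemma 7** *If all the regions are circular, every admissible operator is a generator.*

**Proof** We may take each $\Omega_i$ to be the closed unit disk. For $f\in\mathcal P_n$, the function $f^\flat=f/\prod_i z_i^{n_i}$ is a polynomial in the variables $1/z_i$. Stability of $f$ means that $f^\flat$ has no zero in the open unit polydisk of these variables. Call $f$ *strictly stable* if $f^\flat$ has no zero in the closed polydisk.

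Put $D_i=z_i\partial_i-n_i/2$, and let $g$ be strictly stable. Fix the variables other than $z_i$ in $\{1\le|z|\le\infty\}$. Then $g$ has $n_i$ roots $r_l$ in the open unit disk, and

$$\mathrm{Re}\,\frac{D_ig}{g}=\frac12\sum_l\mathrm{Re}\,\frac{z_i+r_l}{z_i-r_l}>0\qquad(1\le|z_i|\le\infty). \tag{14}$$

In particular, $D_ig$ is again strictly stable.

On the torus $|z_1|=\dots=|z_m|=1$, write

$$L=\sum_{i,j}A_{ij}D_iD_j+\sum_iB_iD_i+C,$$

where $C$ is continuous and

$$A_{ij}=\frac{a_{ij}}{z_iz_j},\qquad B_i=\frac{b_i}{z_i}+\sum_j(n_j-\delta_{ij})A_{ij}.$$

Here $\nu_i=x_i$ and $K_i=-1$, so (6) and (7) say that $A_{ij}\ge0$ and $\mathrm{Re}\,B_i\ge0$.

Let $x$ minimize $|g|$ on the torus. The angular derivatives of $\log|g|$ vanish at $x$, so each $D_jg/g$ is real there, and it is positive by (14). Applying (14) to $D_jg$ gives, at $x$,

$$\mathrm{Re}\,\frac{D_iD_jg}{g}=\frac{D_jg}{g}\;\mathrm{Re}\,\frac{D_iD_jg}{D_jg}>0 .$$

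Therefore $\mathrm{Re}(Lg/g)(x)\ge-M$, where $M$ is the maximum of $|C|$ on the torus.

Now suppose that $f_t=e^{tL}f$ is strictly stable for $0\le t<T<\infty$, and let $\mu(t)$ be the minimum of $|f_t|$ on the torus. The function $\log\mu$ is locally Lipschitz. Where it is differentiable, its derivative equals $\mathrm{Re}(Lf_t/f_t)$ at any minimizing point. Hence $\mu(t)\ge e^{-Mt}\mu(0)$. The maximum principle for $1/f_t^\flat$ gives $|f_t^\flat|\ge\mu(t)$ on the closed polydisk, so $f_T$ is also strictly stable. Strict stability is an open condition, and it therefore persists for all $t\ge0$.

Finally, a stable $f$ is the limit of the strictly stable polynomials $f(rz)$ as $r\downarrow1$. Since $e^{tL}f\ne0$, Hurwitz's theorem shows that $e^{tL}f$ is stable. $\square$

These lemmas combine to give the main theorem.

**Theorem 2** *Let $\Omega_1,\dots,\Omega_m$ be any regions, and let $L$ be a linear operator on $\mathcal P_n$. The following are equivalent:*

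*(a) $L$ is a generator;*

*(b) $L=\lim\,(T_k-I)/\epsilon_k$ for some preservers $T_k$ and some sequence $\epsilon_k\downarrow0$;*

*(c) $L$ has order at most two and satisfies (6) and (7) for every choice of normals.*

*Moreover, every generator has the form*

$$L=L_0+\sum_{i:\ \Omega_i\text{ not circular}}L_i, \tag{15}$$

*where each $L_i$ is a generator in $z_i$ alone, as in Theorem 1, and $L_0$ is a generator in the remaining variables (a constant if there are none).*

**Proof** Clearly (a) implies (b), and (b) implies (c) by Lemma 2.

Assume (c). Lemmas 5 and 6 give a decomposition (15) into operators acting on disjoint sets of variables. Each coefficient $b_i$, and each nonzero coefficient $a_{ij}$, comes entirely from the summand that acts on $z_i$. Thus each summand is admissible in its own variables, and is a generator in those variables by Lemma 4 or Lemma 7.

Fixing some variables of a stable polynomial at points outside their regions leaves a stable polynomial in the others. Hence the exponential of each summand preserves stability on $\mathcal P_n$. The summands commute, so $e^{tL}$ is a product of preservers. $\square$

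## 5 Flows in All Degrees

The operator (12) generally depends on $n$. We now ask for a single operator that works in every degree. Let $\Omega\subset\mathbb C$ be nonempty, closed, different from $\mathbb C$, and without isolated points. Let $L$ be a linear operator on $\mathbb C[z]$ that does not raise degrees, so that $e^{tL}$ is defined on each $\mathcal P_n$ and preserves the exact degree. Call $L$ a *universal generator* if, for every $t\ge0$, the map $e^{tL}$ preserves the set of nonzero polynomials whose finite roots all lie in $\Omega$.

**Theorem 3** *Under these assumptions, $L$ is a universal generator if and only if $L=a\partial^2+b\partial+c$, where $\deg a\le2$, $\deg b\le1$, $c$ is constant, and at every finite normal*

$$\bar\nu^2a(x)\ge0,\qquad |a(x)|\,K(x,\nu)\le0,\qquad\mathrm{Re}\,\bar\nu b(x)\ge0. \tag{16}$$

*A universal generator with $a\neq0$ exists if and only if $\Omega$ is one of the following:*

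*(i) a line, a strip or a half-plane;*

*(ii) a ray, or a sector of angle less than $\pi$;*

*(iii) a segment, a disk or a filled ellipse;*

*(iv) the convex side of a parabola or of one branch of a hyperbola;*

*(v) a line with a bounded open interval removed.*

**Proof** The operator $L$ is a universal generator exactly when, for every $n\ge1$, its restriction to $\mathcal P_n$ is a generator for the closure of $\Omega$ in the sphere. Write $L=\sum_jc_j\partial^j$. Since $L$ does not raise degrees, $\deg c_j\le j$. By Lemmas 2 and 4, the requirement is that $c_j=0$ for $j\ge3$ and that (9) hold for every $n$, with $a$ omitted when $n=1$.

At finite normals, these inequalities for all $n$ are equivalent to (16). At infinity there is no condition. Indeed, in the coordinate $\zeta=1/z$ the second-order coefficient is $\zeta^4a(1/\zeta)$, which vanishes at $0$. The quotient in (8) also vanishes, because $L\mathcal P_{n-1}\subset\mathcal P_{n-1}$. This proves the first assertion.

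Now assume (16) with $a\neq0$. Let $H$ be the closed convex hull of $\Omega$, and let $V$ be the set of zeros of $a$, which has at most two elements. Suppose that $y\notin\Omega$ has a nearest point $x\in\Omega\setminus V$. The corresponding normal has $K\le0$, so (5) separates $y$ from $H$. It follows that every point of $H$ sufficiently near a given point of $\Omega\setminus V$ belongs to $\Omega$. Thus $\Omega\setminus V$ is a nonempty open and closed subset of $H\setminus V$.

If $H$ has interior, then $H\setminus V$ is connected, and $\Omega=H$. If $H$ lies in a line, then either $\Omega=H$, or $H\setminus V$ has three components and $\Omega$ omits just the middle one. In every case $\Omega$ lies in a half-plane.

After an affine change of variable and a positive rescaling of $L$, the polynomial $a$ is one of

$$-1,\qquad -z,\qquad \sigma z^2,\qquad\sigma(z^2-1),\qquad\text{where } |\sigma|=1 .$$

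By Lemma 3, $\Omega$ contains the curve (10) through each of its points. In the last two cases, the nonconstant curves are $e^{u}$ and $\cosh u$ respectively, with $u=u_0+s\sqrt{-\sigma}$. If $\sigma\ne\pm1$, these spiral out to infinity and lie in no half-plane. Six possibilities remain.

| $a$ | Curves (10) | Convex choices of $\Omega$ |
|---|---|---|
| $-1$ | horizontal lines | line, strip, half-plane |
| $-z^2$ | rays from $0$ | ray, line, sector of angle at most $\pi$ |
| $-z$ | parabolas with focus $0$, and $[0,\infty)$ | ray, convex side of a parabola |
| $z^2$ | circles about $0$ | disk |
| $z^2-1$ | ellipses with foci $\pm1$, and $[-1,1]$ | segment, filled ellipse |
| $1-z^2$ | $\cosh(s+\mathrm i\phi)$, $0\le\phi\le\pi$ | ray, convex side of a hyperbola branch, line, half-plane |

The last column is immediate in the first two rows. In the next three rows, the convex hulls of the curves are nested and exhaust the plane, so $\Omega$ is the hull of its outermost curve.

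In the last row, every curve meets the real axis. A convex $\Omega$ containing curves on both sides of the imaginary axis would contain the real axis, and hence the whole plane. So $\Omega$ lies on one side. If it does not contain the imaginary axis, it is the hull of its outermost curve. If it does, it is either that axis or a closed half-plane.

In the nonconvex case, we have $V=\{\pm1\}$ and $\Omega\subset\mathbb R\setminus(-1,1)$, with points on both sides of $[-1,1]$. The curves through those points must be real. This forces $\sigma=-1$ and $\Omega=(-\infty,-1]\cup[1,\infty)$, which is (v).

Conversely, after an affine change of variable, each set in (i)–(v) is a union of curves from one row of the table. A normal is orthogonal to the curve through its base point, so $\bar\nu^2a(x)=-(\bar\nu\gamma'(0))^2\ge0$. Every normal of a convex set has $K\le0$. In case (v), $K=0$ at every normal where $a\neq0$. Hence $a\partial^2$ satisfies (16). $\square$

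For every other $\Omega$ of the kind considered in this section, a universal generator has order at most one, and its flow moves all the roots by a common affine map.
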